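\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}

\title{\LARGE \bf The speed of linear time-invariant average consensus\\ under random gain errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ agents on a strongly connected graph have independent, uniform gain errors of size $\eps\leq 1/20$. We study the best convergence factor $r$ of a linear time-invariant averaging strategy with unlimited memory and polynomially bounded transients. It is governed by one equation: the spectral radius of $[r^{-2d_{ij}}]$, where $d_{ij}$ is the graph distance, equals $(N/\eps)^2$. Provided its solution is at least $4\eps$, this equation gives the optimal $\log(1/r)$ asymptotically on every graph of subpolynomial diameter, and within a factor $5+o(1)$ on every graph. Under an in-degree constraint and for small $\eps$, de Bruijn graphs are asymptotically optimal.
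\end{abstract}

\section{Introduction}

Averaging is the basic operation of distributed estimation, vehicle coordination and decentralized learning. A central question is how quickly it can be done with a given amount of communication. Delvenne, Carli and Zampieri \cite{DCZ} answered it for $N=\nu^k$ identical integrators, each listening to $\nu$ agents. A constant feedback on the de Bruijn graph reaches the average in $k$ steps, and nothing is quicker. Finite-time averaging is also possible on general graphs, using memory \cite{SH} or time-varying weights \cite{HJOV}, and sparse finite-time schemes are now used in learning \cite{Takezawa,Nguyen}.

These schemes rely on exact cancellations, so they do not tell us what can be achieved when the agents are only nearly identical. Fainman and Vlaski \cite{FV} study how a given defect in a finite-time scheme affects an optimization algorithm. Yi, Chai and Zhang \cite{YCZ} optimize a filter with local memory against all Laplacian spectra in an interval, through a gain margin problem. Spectral graph theory supplies limits for particular classes of memoryless strategies. For instance, $1/\sqrt\nu$ is an asymptotic lower bound on the essential spectral radius of almost-normal regular digraphs \cite{Par}, and it is the limiting value for random regular digraphs \cite{Coste,HH,BZ}. De Bruijn graphs violate this bound. To our knowledge, the best performance under gain uncertainty of all the linear time-invariant strategies allowed by a given graph has not been determined.

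In this paper we determine it for independent gains that are uniform in $[1-\eps,1+\eps]$, with $\eps\leq1/20$. Memory and message length are unlimited, but the transient must not be extremely large. The answer is the solution $r_\G$ of
$$
\lambda_{\max}\big([\,r^{-2d_{ij}}\,]_{i,j}\big)=(N/\eps)^2 .
$$
As long as $r_\G\geq4\eps$, the best convergence factor is $r_\G^{1+o(1)}$ on all graphs of diameter $(N/\eps)^{o(1)}$. On arbitrary strongly connected graphs it lies between $r_\G^{5+o(1)}$ and $r_\G^{1-o(1)}$. The whole distance matrix matters: on the hypercube with fixed $\eps$ the answer is $1/\sqrt3$, which neither the diameter nor the mean distance predicts.

We can then return to the design problem of \cite{DCZ}. For $\eps\leq1/(16\nu)$, the optimum over all these strategies and all graphs of in-degree $\nu$ is
$$
\big(\eps/\sqrt N\big)^{(1+o(1))/\log_\nu N}.
$$
Thus each sweep of information through the network multiplies the error by about $\eps/\sqrt N$. For small $\eps$, the memoryless strategy of \cite{DCZ} comes arbitrarily close to this exponent.

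Section II collects notation and graph-theoretic facts, and Section III states the problem and the main theorem. Section IV constructs the fast strategies. Section V proves the lower bound and compares topologies. Section VI treats the memoryless de Bruijn strategy, and Section VII concludes.

\section{Preliminaries on graphs and distances}

Let $\G$ be a strongly connected directed graph on $N\geq2$ vertices. An arc from $j$ to $i$ means that $i$ listens to $j$. We write $d_{ij}$ for the length of a shortest path from $j$ to $i$, so that $d_{ii}=0$ and $d_{ij}\leq d_{il}+d_{lj}$. The \emph{diameter} is $D=\max d_{ij}\leq N-1$.

For $0<r\leq1$, let $\lambda(r)$ be the spectral radius of the positive matrix $[r^{-2d_{ij}}]$. It is continuous and strictly decreasing, and $\lambda(1)=N$. Principal submatrices of size two and row sums give
\begin{equation}\label{lambda}
\max(r^{-2},r^{-D})\leq\lambda(r)\leq Nr^{-2D}.
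\end{equation}
Moreover $c\mapsto\log\lambda(r^c)$ is convex, because the spectral radius of a matrix with log-convex entries is log-convex \cite{Kingman}.

Let $\A$ be the set of $N\times N$ matrices of formal power series in $w$ whose $(i,j)$ entry is divisible by $w^{d_{ij}}$. By the triangle inequality $\A$ is an algebra, a fact familiar in decentralized control \cite{RCL}. It contains the inverse of each of its elements whose constant term is invertible.

We put $E=\1\1^T/N$. The norm $\|\cdot\|$ is the Euclidean norm or its operator norm, $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{trees}
Consider a finite directed multigraph with a root, such that at least two arcs leave every nonempty vertex set that avoids the root. Let $B\geq0$ be an $N\times N$ matrix whose columns sum to one. Then
$$
\sum_x\ \prod_{\text{arcs }(u,v)}B_{x_ux_v}^{1/2}\leq1,
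$$
where $x$ runs over the labellings of the vertices by agents, the label of the root being fixed.
\end{lemma}

\begin{proof}
Edmonds' theorem \cite{Edmonds} states that, under this cut condition, there are two arc-disjoint spanning trees directed towards the root. Discard the factors of all other arcs, which are at most one, and apply the Cauchy--Schwarz inequality to the two trees. For each tree, summing from the leaves gives $\sum_x\prod B_{x_ux_v}=1$.
\end{proof}

\section{Problem formulation}

The agents obey
$$
x_i(t+1)=x_i(t)+g_iu_i(t),\qquad g_i=1+\eps\xi_i .
$$
The $\xi_i$ are independent and uniform in $[-1,1]$. They are constant in time and unknown to the designer. The case $g=\1$ is the model of \cite{DCZ}. Throughout,
$$
0<\eps\leq1/20,\qquad n=N/\eps,
$$
and $\eps$ may depend on $N$ in any way.

A \emph{strategy} on $\G$ is a real feedback
$$
u(t)=\sum_{s=0}^tK_s\,x(t-s)
$$
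with the following two properties.
\begin{itemize}
\item[(A)] $(K_s)_{ij}=0$ unless $d_{ij}\leq s+1$. Equivalently, $wK(w)\in\A$, where $K(w)=\sum_sK_sw^s$.
\item[(B)] If $g=\1$, then $x(t)\to Ex(0)$ for every $x(0)$.
\end{itemize}
Condition (A) only says that information crosses one arc per step. It covers every linear time-invariant protocol whose internal memories, of any dimension, start at zero. The strategies of \cite{DCZ} have $K_s=0$ for $s>0$. Adaptive rules that identify the gains are not linear, and rules that treat the first measurement specially are not time-invariant; neither is considered here.

Write $x(t)=\Phi_t(g)x(0)$. Let $0<r<1$ and $\Gamma\geq1$. For a given $g$, we say that the strategy has \emph{rate} $r$ with \emph{overshoot} $\Gamma$ if $\Phi_t$ has a limit $\Phi_\infty$ and
\begin{equation}\label{rate}
\|\Phi_t-\Phi_\infty\|\leq\Gamma r^t\qquad\text{for all }t\geq0 .
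\end{equation}
For a memoryless strategy this implies that the essential spectral radius is at most $r$.

Put $\Delta=\diag(g)$ and
$$
S(w)=(1-w)\sum_{t\geq0}w^t\,\Phi_t(g)\,\Delta .
$$

\begin{lemma}\label{structure}
For every strategy, $S\in\A$, and the coefficient of $w^t$ in $S$ is a polynomial in $\xi$ of degree at most $t+1$. As formal series,
\begin{equation}\label{deriv}
\frac{\partial S_{ij}}{\partial\xi_l}=\frac{\eps}{g_l^2}\,S_{il}S_{lj}.
\end{equation}
If $\Phi_t(g)$ converges, then $\Phi_\infty\Delta=\1\1^T/\sum_lg_l^{-1}$.
\end{lemma}

\begin{proof}
By induction $\Phi_t$ has degree at most $t$ in $g$. The closed loop equation gives
$$
S=\Big(\Delta^{-1}-\frac{wK(w)}{1-w}\Big)^{-1},
$$
from which $S\in\A$ and (\ref{deriv}) follow. Let $S^0$ be the series for $g=\1$. Then $S^0-S=S^0(\Delta^{-1}-I)S$. As $w\uparrow1$, Abel's theorem gives $S^0\to E$ and $S\to S_\infty=\Phi_\infty\Delta$. Hence $E-S_\infty=E(\Delta^{-1}-I)S_\infty$. This forces $S_\infty$ to have identical rows, and substitution gives their value.
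\end{proof}

So whenever the perturbed system converges, the agents agree on the average of their initial positions with weights proportional to $1/g_i$. Only the speed remains to be optimized. Our main result is the following.

\begin{theorem}\label{main}
There are absolute constants $C$ and $N_0$ such that the following hold for every strongly connected graph with $N\geq N_0$.

(a) If $4\eps\leq r<1$ and
$$
\lambda(r)\leq\frac{n^2}{C\log^4n},
$$
then some strategy has rate $r$ with overshoot $n^{21}$, with probability at least $1-1/n$.

(b) If a strategy has rate $r$ with overshoot $\Gamma$, with probability $p>0$, then
$$
\lambda(r)\leq C\,n^2\,\frac{D^4\log^8(n\Gamma/r)}{p^6}.
$$
\end{theorem}

Define $r_\G$ by $\lambda(r_\G)=n^2$.

\begin{corollary}\label{cor}
Fix $0<\delta<1$ and consider any sequence of strongly connected graphs with $N\to\infty$.

(i) Some strategies have rate $\max(4\eps,r_\G^{1-\delta})$ with overshoot $n^{21}$, with probability tending to one.

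(ii) Let $\log\Gamma\leq n^{o(1)}$. For any strategies, the probability of having rate $r_\G^{5+\delta}$ with overshoot $\Gamma$ tends to zero. If $D=n^{o(1)}$, the same holds for the rate $r_\G^{1+\delta}$.
\end{corollary}

\begin{proof}
The convex function $c\mapsto\log\lambda(r_\G^c)$ is at most $\log n$ at $0$ and equals $2\log n$ at $1$. Hence $\lambda(r_\G^c)\leq n^{1+c}$ for $0\leq c\leq1$, and $\lambda(r_\G^c)\geq n^{1+c}$ for $c\geq1$. Apply the theorem, noting that $D\leq n$ and that $r_\G\geq1/n$ by (\ref{lambda}).
\end{proof}

\section{Compensated relay strategies}

In this section we prove Theorem \ref{main}(a). Each agent tracks a reference and reports its tracking error to all the others along shortest paths. A report may pass several times through the same faulty agents, and such echoes do not average out. The strategy subtracts their systematic part in advance.

\subsection{The family of strategies}

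Let $y(t)$ be the vector of references, with $y(-1)=0$, and put $v(t)=y(t)-y(t-1)$. Let $X,Y,V$ be the generating series of $x,y,v$, so that $V=(1-w)Y$. The strategy is
\begin{equation}\label{strategy}
u=y-x,\qquad wV=T\,(X-wY-wQV),
\end{equation}
where
$$
T_{ij}(w)=\frac{\kappa}{N}\,w^{\max(d_{ij},1)} .
$$
The number $\kappa\in[1/2,2]$ and the compensator $Q\in\A$ are chosen below. Solving (\ref{strategy}) gives
$$
wK=\frac1{1-w}\Big(I+\frac{T}{1-w}+TQ\Big)^{-1}T-wI .
$$
This belongs to $\A$ and has no constant term, so (A) holds.

Put $F=\diag(1/(1+w\eps\xi_i))$ and $H=\diag(h_i)$, where
$$
h_i=\frac{\eps\xi_i}{1+w\eps\xi_i}.
$$
For $|w|\leq1/(2\eps)$ we have $\|F\|\leq2$ and $|h_i|\leq2\eps$. The dynamics of the agents read
\begin{equation}\label{plant}
X-wY=Fx(0)+wHV,
\end{equation}
so the closed loop is
\begin{equation}\label{loop}
\big(I-T(H-Q)\big)V=w^{-1}TF\,x(0).
\end{equation}

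\subsection{The compensator}

The choice of $Q$ adapts the self-energy subtraction used for random Schr\"odinger operators; see for instance \cite{Elgart}. The partitions that appear are those relating free and classical cumulants \cite{Lehner}.

Let $x=(x_1,\ldots,x_j)$ now denote a sequence of agents, and let $\pi$ be a partition of the positions $1,\ldots,j$. Let $c_\pi(x)$ be the product, over the blocks of $\pi$, of the joint cumulants of the corresponding variables $h_{x_s}$. Thus $\E\prod_sh_{x_s}=\sum_\pi c_\pi(x)$. By independence, $c_\pi(x)=0$ unless $x$ is constant on each block. A cumulant of order $s$ is at most $(2\eps s)^s$ in modulus, so $|c_\pi|\leq(2\eps j)^j$. There are at most $j^j$ partitions. All this remains true if some variables are conjugated.

Call a nonempty interval of positions \emph{closed} if it is a union of blocks. Call $\pi$ \emph{connected} if it has no proper closed interval. Define
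\begin{align*}
q(x_1,\ldots,x_j)&=\sum_{\pi\text{ connected}}c_\pi(x),\\
(Q_j)_{ab}&=\sum_{x:\,x_1=a,\,x_j=b}q(x)\,T_{x_1x_2}\cdots T_{x_{j-1}x_j},
\end{align*}
and
$$
Q=Q_1+\cdots+Q_J,\qquad J=\lceil24\log n\rceil .
$$
This matrix is deterministic, has real coefficients and is analytic on $|w|\leq1/(2\eps)$. It lies in $\A$ by the triangle inequality.

Put $A_1=H-Q_1$ and $A_j=-Q_j$ for $2\leq j\leq J$. With a formal variable $z$, let $A(z)=\sum_jz^jA_j$ and define $G_m$ by
$$
(I-TA(z))^{-1}T=\sum_{m\geq0}z^mG_m .
$$

\begin{lemma}\label{renorm}
Let $|w|\leq1/(2\eps)$. Suppose that $|T_{ij}|^2\leq\beta B_{ij}\varphi_j/\varphi_i$, where $B\geq0$ has column sums one and $\varphi>0$. Put $\chi=\max_{a,b}(\varphi_b/\varphi_a)^{1/2}$. Then, for $1\leq j\leq J$ and $0\leq m\leq J$,
\begin{align}
\|Q_j\|_1&\leq\chi\,(2\eps j^2)^j\beta^{(j-1)/2},\label{Qbound}\\
\E|(G_m)_{ab}|^2&\leq\chi^2\beta\,\big(8\eps J^2\sqrt\beta\big)^{2m}.\label{Gbound}
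\end{align}
\end{lemma}

\begin{proof}
For a connected $\pi$, take the path $1\to\cdots\to j$, contract each block, and use the block of $j$ as the root. A nonempty union of other blocks is not an interval, so the path leaves it at least twice. Hence Lemma \ref{trees} applies. The factors $\varphi$ telescope along the path. Summing over $\pi$ gives (\ref{Qbound}).

Next, by the definition of the $Q_j$,
\begin{align*}
(G_m)_{ab}=\sum_{x_1,\ldots,x_m}&T_{ax_1}T_{x_1x_2}\cdots T_{x_mb}\\
&\times\sum_{\mathcal I}\prod_{I\in\mathcal I}\big(-q(x_I)\big)\prod_{s\notin\bigcup\mathcal I}h_{x_s},
\end{align*}
where $\mathcal I$ runs over the families of disjoint intervals of $\{1,\ldots,m\}$. Multiply by the conjugate expression, so that there are two lines of $m$ positions. Take the expectation and expand it in cumulants.

A partition $\pi$ of the $2m$ positions then has coefficient $\sum(-1)^{|\mathcal I|}$. The sum is over the families of disjoint intervals, each contained in one line, that are closed for $\pi$ and on which $\pi$ is connected. These intervals are exactly the minimal closed intervals within a line. Distinct minimal ones are disjoint, since a nonempty intersection of closed intervals is closed. So the coefficient is one if neither line contains a closed interval, and zero otherwise.

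For a surviving $\pi$, draw the two lines as paths from a common source to a common root, labelled $a$ and $b$, and contract the blocks. Consider a nonempty vertex set avoiding the root. If it contains the source or meets both lines, both paths leave it. Otherwise it is a union of blocks within one line. It is then not an interval, so that line leaves it at least twice. By Lemma \ref{trees}, the sum over labels of the product of the $2m+2$ factors $|T|$ is at most $\chi^2\beta^{m+1}$. There are at most $(2m)^{2m}$ partitions, each with $|c_\pi|\leq(4\eps m)^{2m}$. This proves (\ref{Gbound}).
\end{proof}

\begin{lemma}\label{nominal}
For $N$ large, $\kappa$ can be chosen so that (B) holds.
\end{lemma}

\begin{proof}
For $|w|\leq1$, use (\ref{Qbound}) with $B=E$, $\varphi=\1$ and $\beta=4/N$. It gives $\|Q_j\|_1\leq2\eps(4J^4\eps/\sqrt N)^{j-1}$. Since $\eps/\sqrt N\leq n^{-1/2}$, for large $N$ we get $\|Q\|_1\leq3\eps$ and $\|TQ\|_1\leq6\eps<1$.

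For $g=\1$ we have $H=0$ and $F=I$. By (\ref{loop}), $V$ is analytic on a neighbourhood of the closed unit disc. Therefore $x(t)=y(t-1)$, for $t\geq1$, tends to
$$
V(1)=\frac{\kappa}{1+\kappa\bar q(\kappa)}\,Ex(0),\qquad \bar q(\kappa)=\frac{\1^TQ(1)\1}{N}.
$$
The function $\bar q$ is real and continuous, with $|\bar q|\leq3\eps$. So $\kappa(1-\bar q(\kappa))=1$ has a solution in $[1/2,2]$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

We may assume $r\leq1-1/N$, because $\lambda(1-1/N)\leq e^2N$ satisfies the hypothesis for large $N$. We may also assume $J+1\leq n$. Put $R=1/r$ and $R'=(1+1/N)R\leq1/(2\eps)$.

Let $\beta$ and $\varphi$ be the Perron eigenvalue and a left Perron eigenvector of $[T_{ij}(R')^2]$. They satisfy the hypothesis of Lemma \ref{renorm} for all $|w|\leq R'$. Since $T_{ij}(R')\geq1/(2N)$, the eigenvector equation gives $\chi\leq2N\sqrt\beta$. By (\ref{lambda}),
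$$
\beta\leq\frac{4e^2}{N^2}\big(\lambda(r)+r^{-2}\big)\leq\frac{64\,\lambda(r)}{N^2}.
$$
If $C$ is large, the hypothesis gives $8\eps J^2\sqrt\beta\leq1/e$. In particular $\sqrt\beta\leq1/\eps$ and $\chi\leq2n$.

From (\ref{Qbound}) we get $\|A_j\|\leq n^2e^{-j}$. By Cauchy's formula, the supremum of an analytic function on $|w|\leq R$ is at most $N+1$ times its mean modulus on $|w|=R'$. Summing (\ref{Gbound}) over the entries therefore gives
$$
\E\sup_{|w|\leq R}\|G_m\|\leq n^6e^{-m}.
$$
So, with probability at least $1-1/n$, we have $\|G_m\|\leq n^8e^{-m}$ for all $|w|\leq R$ and $0\leq m\leq J$. We work on this event, and note that $G_0=T$.

The coefficients of $(I-TA(z))^{-1}$ are $U_0=I$ and $U_m=\sum_{j=1}^mG_{m-j}A_j$ for $1\leq m\leq J$. They satisfy $\|U_m\|\leq n^{11}e^{-m}$. Moreover
$$
\big(I-T(H-Q)\big)\sum_{m=0}^JU_m=I-\sum_{\substack{j,m\leq J\\ j+m>J}}TA_jU_m .
$$
The last sum has norm at most $n^{23}e^{-J}\leq1/2$. Hence $I-T(H-Q)$ has an analytic inverse of norm at most $n^{12}$ on $|w|\leq R$.

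Let $\|x(0)\|=1$. Cauchy's estimate, applied to (\ref{loop}) and (\ref{plant}), gives
$$
\|v(t)\|\leq2n^{20}r^t,\qquad\|x(t)-y(t-1)\|\leq4n^{20}r^t .
$$
Summing the first bound and using $1/(1-r)\leq N$, we obtain (\ref{rate}) with $\Gamma=n^{21}$. \hfill$\blacksquare$

\section{The limit on the speed of any strategy}

By (\ref{deriv}), the squared gradient of $S_{ij}$ is about $\eps^2\sum_l|S_{il}|^2|S_{lj}|^2$. On the other hand $S_{ij}$ is close to a polynomial of low degree, whose gradient is rarely much larger than its value. Together these facts bound the spectral radius of $[|S_{ij}|^2]$. The entries of this matrix cannot be small, because $S_{ij}$ vanishes to order $d_{ij}$ at $0$ and is about $1/N$ at $1$.

\subsection{Gradients of polynomials}

Realize $(\xi_l,\eta_l)$, for $l=1,\ldots,N$, as the first two coordinates of independent uniform points on the unit sphere of $\R^3$. Both coordinates are uniform in $[-1,1]$. The next lemma adapts a rotation argument used by Kane \cite{Kane} for Gaussian variables.

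\begin{lemma}\label{grad}
Let $f(\xi)$ be a complex polynomial of degree at most $L$, where $L\geq1$. Put
$$
\psi=\frac{\big(\sum_l\eta_l^2|\partial_lf(\xi)|^2\big)^{1/2}}{|f(\xi)|},
$$
with $\psi=0$ if $f\equiv0$. Then $\E\sqrt\psi\leq CL$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Assume $f\not\equiv0$ and let $\phi(\theta)=f(\xi\cos\theta+\eta\sin\theta)$. By rotation invariance, the law of $\phi'(\theta)/\phi(\theta)$ does not depend on $\theta$. Almost surely $e^{iL\theta}\phi(\theta)$ is a nonzero polynomial in $e^{i\theta}$, with at most $2L$ roots $z_s$. Hence
$$
|\phi'/\phi|^{1/2}\leq\sqrt L+\sum_s|e^{i\theta}-z_s|^{-1/2}.
$$
The mean over $\theta$ of each term of the sum is bounded by an absolute constant. Thus $\E|\phi'(0)/\phi(0)|^{1/2}=O(L)$.

Now $\phi'(0)=\sum_l\eta_l\partial_lf$. Given $\xi$ and all the $|\eta_l|$, the signs of the $\eta_l$ are independent and uniform. Khintchine's inequality with exponent $1/2$ ends the proof.
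\end{proof}

\subsection{Proof of Theorem \ref{main}(b)}

Let $\mathcal F$ be the event (\ref{rate}), which has probability $p$. Put
$$
\Lambda=\log(n\Gamma/r),\qquad\varrho=e^{-1/D}/r .
$$
If $\varrho\leq1$, then $\lambda(r)\leq e^2N$ and we are done. So assume $\varrho>1$.

\emph{Truncation.} On $\mathcal F$, the coefficient of $w^t$ in $S_{ij}$ is at most $4\Gamma r^{t-1}\leq e^\Lambda r^t$ in modulus. For $|w|=\varrho$ it follows that
$$
|S_{ij}|\leq(D+1)e^\Lambda\leq e^{2\Lambda}.
$$
In both $S_{ij}$ and $S_{il}S_{lj}$, the terms of order greater than $L$ contribute at most
$$
\sum_{t>L}(t+1)e^{2\Lambda-t/D}\leq e^{4\Lambda-L/(2D)}.
$$
Put $\sigma'=e^{-9\Lambda^2}$, $\sigma=\sigma'e^{-3\Lambda}$ and $L=\lceil2D(9\Lambda^2+7\Lambda)\rceil$. These remainders are then at most $\sigma$.

Let $m_{ij}=\max(|S_{ij}|,\sigma)$. Fix $i$, $j$ and $w$, and let $f$ be the truncation of $S_{ij}$ at order $L$. It is a polynomial in $\xi$ of degree at most $L+1$; let $\psi$ be its ratio from Lemma \ref{grad}. Since (\ref{deriv}) holds coefficient by coefficient, on $\mathcal F$ we have
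$$
|S_{il}S_{lj}|\leq\frac2\eps|\partial_lf|+\sigma,\qquad|f|\leq2m_{ij}.
$$
Also $m_{il}m_{lj}\leq|S_{il}S_{lj}|+\sigma e^{2\Lambda}$ and $2\sqrt N\sigma e^{2\Lambda}\leq\sigma'$. Therefore, almost surely on $\mathcal F$,
\begin{equation}\label{pointwise}
\Big(\sum_l\eta_l^2m_{il}^2m_{lj}^2\Big)^{1/2}\leq\frac4\eps(1+\psi)\max(m_{ij},\sigma').
\end{equation}

\emph{Geometric means.} Let $\langle\cdot\rangle$ be the average in which $(\xi,\eta)$ is conditioned on $\mathcal F$ and, independently, $w$ follows the harmonic measure of the circle $|w|=\varrho$ seen from the point $1$. Put
$$
\mu_{ij}=\exp\langle\log m_{ij}^2\rangle .
$$
By Lemma \ref{structure}, on $\mathcal F$ the function $S_{ij}/w^{d_{ij}}$ is analytic in $|w|<1/r$, and its value at $1$ is at least $1/(2N)$. The logarithm of its modulus is subharmonic, so
\begin{equation}\label{subh}
\langle\log|S_{ij}|\rangle\geq d_{ij}\log\varrho-\log(2N).
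\end{equation}
In particular
\begin{equation}\label{mulower}
\mu_{ij}\geq\frac{r^{-2d_{ij}}}{4e^2N^2}.
\end{equation}

We now average the logarithm of (\ref{pointwise}), using three estimates.

First, by (\ref{subh}) the nonnegative variable $\log(e^{2\Lambda}/|S_{ij}|)$ has average at most $3\Lambda$. So $|S_{ij}|<\sigma'$ has probability at most $1/(3\Lambda)$ under $\langle\cdot\rangle$. As $\log(\sigma'/\sigma)=3\Lambda$, we get
$$
\langle\log\max(m_{ij},\sigma')\rangle\leq\langle\log m_{ij}\rangle+1 .
$$
Second, Jensen's inequality and Lemma \ref{grad} give, with $C'$ absolute,
$$
\langle\log(1+\psi)\rangle\leq2\log\langle1+\sqrt\psi\rangle\leq2\log(C'L/p).
$$
Third, $|\eta_l|$ is uniform in $[0,1]$ before conditioning, so
$$
\langle\log|\eta_l|\rangle\geq\frac1p\int_0^p\log s\,ds=\log(p/e).
$$

The geometric mean of a sum is at least the sum of the geometric means. Hence (\ref{pointwise}) yields, for all $i,j$ and an absolute $C''$,
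$$
\sum_l\mu_{il}\mu_{lj}\leq\frac{C''L^4}{\eps^2p^6}\,\mu_{ij}.
$$
Each column of $\mu$ is a positive vector, so the spectral radius of $\mu$ is at most $C''L^4/(\eps^2p^6)$. Together with (\ref{mulower}) and $L=O(D\Lambda^2)$, this proves the claim. \hfill$\blacksquare$

\subsection{Comparison between de Bruijn and Cayley graphs}

Fix an integer $\nu\geq2$ and put
$$
\ell=\log_\nu N,\qquad r_\nu=\big(\eps/\sqrt N\big)^{1/\ell}=\frac{\eps^{1/\ell}}{\sqrt\nu}.
$$
In the generalized de Bruijn graph \cite{II}, the agents are the integers modulo $N$, and $i$ listens to $\nu i,\ldots,\nu i+\nu-1$. Its diameter is at most $\lceil\ell\rceil$.

\begin{proposition}\label{degree}
Fix $0<\delta<1$, let $\eps\leq1/(16\nu)$, and let $N\to\infty$.

(i) Suppose that each agent listens to at most $\nu$ others and that $\log\Gamma\leq n^{o(1)}$. For any strategies, the probability of having rate $r_\nu^{1+\delta}$ with overshoot $\Gamma$ tends to zero.

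(ii) On the generalized de Bruijn graphs, some strategies have rate $r_\nu^{1-\delta}$ with overshoot $n^{21}$, with probability tending to one.
\end{proposition}

\begin{proof}
(i) Let $r=r_\nu^{1+\delta}$, and suppose that the probability stays bounded away from zero along a subsequence. Then $r^{-D}\leq\lambda(r)\leq n^{2+o(1)}D^4\leq n^7$. Since $r^{-\ell}\geq\sqrt n$, we get $D\leq14\ell$, and so $\lambda(r)\leq n^{2+o(1)}$.

For each $i$, at most $2\nu^{\ell-2}\leq N/2$ agents $j$ have $d_{ij}\leq\ell-2$. The row sums therefore give
$$
\lambda(r)\geq\frac N2\,r^{-2(\ell-2)}\geq n^{2+\delta-o(1)},
$$
a contradiction.

(ii) By (\ref{lambda}), $\lambda(r_\nu^{1-\delta})\leq n^{2-\delta+o(1)}$. For $\ell\geq2$ we have $r_\nu\geq\sqrt{\eps/\nu}\geq4\eps$. Apply Theorem \ref{main}(a).
\end{proof}

For any fixed $\eps$ in this range, however small, the optimal rate tends to $1/\sqrt\nu$. To improve on it by a constant factor, the tolerance must shrink as a power of $N$.

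\begin{example}
On a Cayley graph all rows of $[r^{-2d_{ij}}]$ have the same sum, which is $\lambda(r)$. For the hypercube with $N=2^k$ this is $(1+r^{-2})^k$, so
$$
r_\G=\big(4\eps^{-2/k}-1\big)^{-1/2}.
$$
For fixed $\eps$ the optimal rate tends to $1/\sqrt3$. Replacing all distances by the diameter would give $1/\sqrt2$, and replacing them by their mean would give $1/2$. Despite its degree $\log_2N$, the hypercube is asymptotically only as quick as a de Bruijn graph of in-degree three.
\end{example}

\begin{example}
By (\ref{lambda}), every graph satisfies
$$
\frac{\log n}{2D}\leq\log\frac1{r_\G}\leq\frac{2\log n}{D}.
$$
An Abelian Cayley graph with $\nu$ generators has $(D+1)^\nu\geq N$. For fixed $\nu$ and $\eps$, Corollary \ref{cor} shows that its optimal rate is $1-\Theta(\log N/D)$. So the advantage of de Bruijn graphs over these graphs, found in \cite{DCZ} for memoryless strategies, persists with unlimited memory.
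\end{example}

\section{The memoryless de Bruijn strategy}

The strategies of Section IV use unbounded memory and long messages. We now show that, on the best topology and for small $\eps$, almost nothing is lost without them.

Let $N\geq\nu$, and let $M_{ij}=1/\nu$ if $j\equiv\nu i+a\pmod N$ for some $0\leq a<\nu$, and $M_{ij}=0$ otherwise. This matrix is doubly stochastic. The strategy is $u=(M-I)x$, with closed loop matrix $M_g=I+\Delta(M-I)$. When $N$ is a power of $\nu$, this is the deadbeat block Kronecker strategy of \cite{DCZ}.

Put $k=\lceil\ell\rceil$. The number $\nu^t(M^t)_{ij}$ counts the integers $0\leq a<\nu^t$ with $j\equiv\nu^ti+a$. Hence $|(M^t)_{ij}-1/N|\leq\nu^{-t}$ for all $t$, and
\begin{equation}\label{entries}
(M^t)_{ij}\leq\nu^{1-t}\ \ (t\leq k),\qquad(M^k)_{ij}\geq\nu^{-k}\geq\frac1{\nu N}.
\end{equation}
For $t\geq1$, the congruence $(\nu^t-1)i+a\equiv0$ has $\nu^t-1+\gcd(\nu^t-1,N)$ solutions $(i,a)$. Therefore $\Tr M^t\leq2$.

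We use a case of Finner's inequality \cite{Finner}. Suppose that nonnegative functions $f_c$ depend on subsets of a finite set of variables, and that each variable occurs in at least two of them. Then $\sum_x\prod_cf_c\leq\prod_c\|f_c\|_{\ell^2}$. This follows by applying Cauchy--Schwarz to one variable at a time.

\begin{lemma}\label{walks}
Let $1\leq m\leq k$, and let $t_1,\ldots,t_m,t'_1,\ldots,t'_m\in\{1,\ldots,k\}$ have sum $\tau$. Then
$$
\sum\prod_{s=1}^m(M^{t_s})_{x_{s-1}x_s}(M^{t'_s})_{y_{s-1}y_s}\leq4\nu^{k+2}\Big(\frac{\theta}{\sqrt\nu}\Big)^{\tau},
$$
where $\theta=(4\nu k)^{2/k}$. The sum is over the lists of agents $x_0,\ldots,x_m,y_0,\ldots,y_m$ with $x_0=y_0$ and $x_m=y_m$ in which no agent occurs exactly once.
\end{lemma}

\begin{proof}
Regard $t_s$ and $t'_s$ as durations. On each of the two lines, start at position $0$ and repeatedly jump to the farthest position within time $k$. Call the interior positions so reached \emph{checkpoints}. Two consecutive jumps last more than $k$, so there are at most $2\tau/k$ checkpoints in all.

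Each checkpoint has a partner, that is, another position carrying the same agent. There are at most $(2k)^{2\tau/k}$ choices of partners: for a position with partner $y_0$ or $y_m$ we may use $x_0$ or $x_m$. Fix one choice. Keep the endpoints, the checkpoints and their partners, and sum freely over the other positions. At most $2+4\tau/k$ factors remain. Each is an entry of some $M^t$ with $1\leq t\leq k$, and the exponents add up to $\tau$. Close each line into a cycle by inserting a factor $\nu^k(M^k)_{x_mx_0}\geq1$.

Identify the positions that are required to be equal. We obtain a directed multigraph with at most $4+4\tau/k$ arcs, in which each vertex has equal in-degree and out-degree, at least two. Decompose it into simple directed cycles; each vertex lies on at least two of them. By (\ref{entries}) and the trace bound, the product along a cycle has squared $\ell^2$ norm at most $2\prod\nu^{1-t}$, the product being over its arcs. Finner's inequality bounds the sum by
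$$
\nu^{2k}(2\nu)^{2+2\tau/k}\,\nu^{-(\tau+2k)/2}.
$$
Multiplying by the number of choices of partners gives the claim.
\end{proof}

\begin{theorem}\label{debruijn}
Fix $\nu\geq2$ and $0<\delta<1$. There is $\eps_0>0$ with the following property. Let $\eps\leq\eps_0$, and suppose that $N$ is a power of $\nu$ or that $\eps\geq N^{-1/2}$. Then $u=(M-I)x$ has rate $r_\nu^{1-\delta}$ with overshoot $n^2$, with probability $1-O(1/N)$.
\end{theorem}

\begin{proof}
Constants $C$ in this proof depend only on $\nu$ and $\delta$. We take $N$ large and $\eps_0$ small. Put $\alpha=\delta/4$, $W=1/r_\nu\geq\sqrt\nu$ and $R_j=W^{1-j\alpha}$. Note that $\eps W\leq\sqrt{\nu\eps}$ is small.

For $|w|\leq R_3$, take $h_i$ and $F$ as in Section IV, and put
$$
\bar h=\E h_i,\quad\gamma=w+w(1-w)\bar h,\quad\tilde h_i=\frac{w(h_i-\bar h)}{1-w\bar h}.
$$
Then $|\gamma|\leq R_2$ and $1-\gamma=(1-w)(1-w\bar h)$. The $\tilde h_i$ are independent and centred, with $|\tilde h_i|\leq8\eps W$. Let $\tilde H=\diag(\tilde h_i)$. Since $wg_i/(1+w\eps\xi_i)=\gamma+(1-\gamma)\tilde h_i$, we have
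\begin{equation}\label{factor}
I-wM_g=F^{-1}(I-\tilde H\tilde T)(I-\gamma M),
\end{equation}
where
\begin{align*}
\tilde T&=(1-\gamma)M(I-\gamma M)^{-1}\\
&=E+(1-\gamma)\sum_{t\geq1}\gamma^{t-1}(M^t-E).
\end{align*}
If $N$ is a power of $\nu$, the terms with $t\geq k$ vanish. Otherwise $W\leq\nu$, so $R_2\leq\nu^{1-2\alpha}$, and these terms contribute at most $CR_2^k\nu^{-k}$ to each entry. In both cases (\ref{entries}) gives, entry by entry,
$$
|\tilde T|\leq C\sum_{t=1}^kt\,R_2^t\,M^t .
$$

Expand $\E\|(\tilde H\tilde T)^m\|_F^2$ for $1\leq m\leq k$. A term vanishes if some agent occurs exactly once. As $\theta\leq W^\alpha$ for large $N$, Lemma \ref{walks} gives
$$
\E\|(\tilde H\tilde T)^m\|_F^2\leq4\nu^{k+2}\Big(C\eps W\sum_{t=1}^kt\,(R_1/\sqrt\nu)^t\Big)^{2m}.
$$
For $t\leq k\leq\ell+1$ and $\ell\geq4/\alpha$,
\begin{align*}
\eps W(R_1/\sqrt\nu)^t&=\nu^{(1-\alpha t)/2}\,\eps^{1-(1+(1-\alpha)t)/\ell}\\
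&\leq\nu^{(1-\alpha t)/2}\,\eps^{\alpha/2}.
\end{align*}
So the quantity raised to the power $2m$ is at most $C\eps^{\alpha/2}\leq1/\nu$.

The function $\|(\tilde H\tilde T)^m\|_F^2$ is subharmonic in $w$, and $R_4/R_3\leq\nu^{-\alpha/2}$. The Poisson formula on $|w|=R_3$ therefore gives
$$
\E\sup_{|w|\leq R_4}\|(\tilde H\tilde T)^m\|_F^2\leq C\nu^{k-2m}.
$$
With probability $1-O(1/N)$, throughout this disc $\|(\tilde H\tilde T)^k\|\leq1/2$ and all the lower powers have norm at most $N$. Then $\|(I-\tilde H\tilde T)^{-1}\|\leq2kN$.

Finally,
$$
(I-\gamma M)^{-1}=\frac{E}{1-\gamma}+\sum_{t\geq0}\gamma^t(M^t-E).
$$
Its only singularity in the disc is a simple pole at $w=1$. On $|w|=R_4$ its norm is at most $CkR_2^k\leq Ck\sqrt N/\eps$. By (\ref{factor}), $(I-wM_g)^{-1}$ has only this pole in the disc, and has norm at most $n^2$ on its boundary. The residue theorem gives
$$
M_g^t-\Phi_\infty=\frac1{2\pi i}\oint_{|w|=R_4}(I-wM_g)^{-1}\frac{dw}{w^{t+1}},
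$$
where $-\Phi_\infty$ is the residue at $1$. Since $1/R_4=r_\nu^{1-\delta}$, the theorem follows.
\end{proof}

\section{Conclusions}

With independent uniform gain errors and bounded transients in the sense of Corollary \ref{cor}, the speed of linear time-invariant averaging is governed by the spectral radius of $[r^{-2d_{ij}}]$. Under an in-degree constraint and for small errors, de Bruijn graphs are asymptotically optimal. The deadbeat strategy of \cite{DCZ} loses its finite-time convergence, but its exponent stays nearly optimal even against strategies with unlimited memory.

Several questions remain open:
\begin{itemize}
\item whether the factor $D^4$ in Theorem \ref{main}(b) can be removed, which would give the exact constant for rings and tori;
\item whether the formula holds for the essential spectral radius itself, with no bound on the overshoot;
\item what replaces it for worst-case gains, or for time-varying linear strategies;
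\item how much memory is needed to approach $r_\G$ on a general graph.
\end{itemize}

\end{document}
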